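# Solving Long Constrained Tasks from Noisy Local Costs: Minimax Rates for Hierarchical Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Many hierarchical agents learn travel costs from short local trials and then search for a long path in the learned model. The search seeks out the model's optimistic errors, so it is unclear how much data such an agent needs. We determine this amount for $\beta$-Hölder cost fields in $d\ge2$ dimensions. With $n$ noisy measurements at random locations, the minimax excess cost of the returned path has order $n^{-2\beta/(3\beta+2d)}$ if $\beta<2$, and $(\log n/n)^{\beta/(2\beta+d-1)}$ if $\beta\ge2$. Both rates are polynomially faster than the rate at which the costs themselves can be learned. They are attained in polynomial time by searching in a deliberately undersmoothed model. One model serves all start states, goals and budgets. It meets a Conditional Value at Risk (CVaR) constraint without violation whenever the optimal value is stable in the budget, and we show that the rate deteriorates without stability. For $\beta\ge2$, active retraining saves at most a logarithmic factor in data.

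## 1 Introduction

A robot crossing a disaster area, or a vehicle planning a long trip on limited charge, rarely gets to practise its whole task. It can practise short moves, estimate their costs, and leave the rest to a planner. CoSHRL (Lu, Sinha, and Varakantham 2024) follows this design. Its lower level learns reward and cost between nearby states drawn at random. Its upper level joins these moves into a path under a CVaR constraint. The analysis treats the local estimates as exact, and the authors suggest active retraining as a way to deal with their errors. This leaves a basic question:

- How many noisy local measurements are needed before a search can return a feasible, nearly optimal long path, and does it help to choose them adaptively?

Two effects compete. Errors average out along a fixed path. However, the search compares very many paths and prefers those whose costs were underestimated. The usual analysis bounds the error at every state, which ignores the first effect in order to control the second. We find the exact balance between them.

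**Contributions:**

1. We determine the minimax rate of planning from random local measurements, up to constant factors, for every smoothness $\beta>0$ and dimension $d\ge2$. Its form changes at $\beta=2$.
2. We bound the model error on all paths at once, so the guarantee covers any accurate search and any later choice of task.
3. We obtain the same rate under CVaR constraints at stable budgets, and prove that a zero budget is polynomially harder.
4. We prove a lower bound for active sampling that is tight up to a logarithm when $\beta\ge2$.

The table gives the worst-case number of measurements needed for accuracy $\varepsilon$.

| Task | $\beta<2$ | $\beta\ge2$ |
|---|---|---|
| Learn the cost at every state (Stone 1982) | $\varepsilon^{-2-d/\beta}\log\frac1\varepsilon$ | $\varepsilon^{-2-d/\beta}\log\frac1\varepsilon$ |
| Plan, random locations (Theorems 2, 3) | $\varepsilon^{-3/2-d/\beta}$ | $\varepsilon^{-2-(d-1)/\beta}\log\frac1\varepsilon$ |
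| Plan, adaptive locations (Theorem 3) | at least $\varepsilon^{-2-(d-1)/\beta}$ | at least $\varepsilon^{-2-(d-1)/\beta}$ |

**Related Work:** *Search over learned values* is also used by SoRB (Eysenbach, Salakhutdinov, and Levine 2019) and PALMER (Beker, Mohammadi, and Zamir 2022). Guarantees for sampling-based planners (Karaman and Frazzoli 2011) assume known edge costs. In general Lipschitz MDPs, learning the value function takes about $\varepsilon^{-(d+2)}$ samples or more (Shah and Xie 2018). For Lipschitz path costs, we show that planning takes order $\varepsilon^{-(d+3/2)}$. We know of no earlier rate for our problem beyond the one implied by Stone's bound.

*Estimation of geodesic distances* has been studied under other observation models. Arias-Castro and Chau (2020) and Aamari, Berenfeld, and Levrard (2022) give minimax rates when the domain is unknown. Groisman, Jonckheere, and Sapienza (2018) treat density-weighted distances, and Fefferman, Marty, and Ren (2025) treat noisy pairwise distances. The closest statistical problem is the detection of hidden curves (Arias-Castro, Donoho, and Huo 2006; Arias-Castro et al. 2008). There the family of curves is prescribed, whereas here it depends on the unknown costs.

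*Our proofs* borrow several ideas. Undersmoothing for functionals goes back at least to Goldstein and Messer (1992), and we use localized chaining as in van de Geer (2000). Bounding the size of a function class through a reverse Poincaré inequality follows Colding and Minicozzi (1997) and Kleiner (2010). The balance between bending and roughness appears in the regularity of Hölder geodesics (Lytchak and Yaman 2006) and in the physics of pinned lines (Blatter et al. 1994). The lower bounds use the methods of Assouad and Fano (Tsybakov 2009) and the bandit argument of Auer et al. (2002).

### 1.1 Problem Formulation

The agent moves in a known, compact, connected free space $\Omega\subseteq[-1,1]^d$. We make two assumptions on it.

- Every point $x$ at distance less than some $\tau>0$ from $\Omega$ has a unique nearest point $\Pi x\in\Omega$.
- $\operatorname{vol}(\Omega\cap B(x,\rho))\ge c_\Omega\rho^d$ for all $x\in\Omega$ and $\rho\le1$, with $c_\Omega>0$.

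The cube qualifies, and so does a maze whose walls have rounded corners. A *path* is a Lipschitz map $\gamma:[0,1]\to\Omega$. Unless stated otherwise it has constant speed, equal to its length $\lambda(\gamma)$.

Put $k=\lceil\beta\rceil-1$. A function on the cube belongs to $\mathcal H(\beta,L)$ if its partial derivatives of orders $1,\dots,k$ are bounded by $L$, and those of order $k$ are $(\beta-k)$-Hölder with constant $L$. The unknown *cost fields* $f_1,\dots,f_m\in\mathcal H(\beta,L)$ take values in $[\kappa,1]$, where $0<\kappa<1$. Hazards that vanish in places are treated in Theorem 4. A path has cost vector
$$F(\gamma)=(F_1(\gamma),\dots,F_m(\gamma)),\qquad F_j(\gamma)=\int_\gamma f_j\,ds .$$

We model a short trial as one noisy reading of the local cost rates:
$$Y_{ij}=f_j(X_i)+\zeta_{ij},\qquad i=1,\dots,n.$$
The $X_i$ are independent and uniform on $\Omega$. Given the locations, the noise vectors are independent across $i$, and $\mathbb E e^{t\zeta_{ij}}\le e^{t^2/2}$ for all real $t$. An *active* planner may instead choose each $X_i$ using earlier readings.

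A *task* consists of a start, a goal and an objective $\Psi:\mathbb R^m\to\mathbb R$. We call $\Psi$ *$(a,b)$-regular*, for $0<a\le b$, if
$$a\min_jv_j\le\Psi(p+v)-\Psi(p)\le b\max_jv_j\qquad\text{for all }p\in\mathbb R^m,\ v\ge0 .$$
Convexity is not required. The regret of a path is
$$\operatorname{Reg}(\gamma)=\Psi(F(\gamma))-\inf_{\gamma'}\Psi(F(\gamma')),$$
where $\gamma'$ ranges over paths from the start to the goal. The shortest path problem has $m=1$ and $\Psi(p)=p$. Our rate is
$$r=r_n=\begin{cases}n^{-2\beta/(3\beta+2d)},&\beta<2,\\[2pt](\log n/n)^{\beta/(2\beta+d-1)},&\beta\ge2.\end{cases}$$
Constants $c,C,n_0$ may change from line to line. They depend on $\Omega,d,m,\beta,L,\kappa$ and on parameters fixed in the statement at hand, but not on the fields or on $n$.

## 2 Approach

The lower level fits the fields locally. The upper level minimizes the objective in the fitted model. All proofs are in the Appendix.

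**Lower Level Agent:** Set
$$h=r^{1/\beta},\qquad\sigma=(nh^d)^{-1/2}.$$
Substitution in the two cases gives
$$h^\beta=r,\qquad\sigma\le r^{3/4},\qquad\sigma\sqrt{h\log n}\le Cr.\tag{1}$$
Take a maximal $h$-separated set $\mathcal O\subset\Omega$. For $o\in\mathcal O$, let $p_{o,j}$ be the least-squares polynomial of degree at most $k$ fitted to the readings $Y_{ij}$ with $|X_i-o|\le h$. Let $\chi_o(x)$ be proportional to $(2-|x-o|/h)_+$, normalized so that $\sum_o\chi_o=1$ on $\Omega$. Define
$$\hat f_j=\sum_o\chi_o\,p_{o,j},\qquad\hat F_j(\gamma)=\int_\gamma\hat f_j\,ds .$$

*Why undersmooth?* Our bandwidth is smaller than the one that is best for predicting local costs. For $\beta<2$, the pointwise noise scale is $\sigma=r^{3/4}$, far above the accuracy we want. This is affordable because a path can accumulate bias in full, while it can exploit only part of the noise.

**Lemma 1.** *For $n\ge n_0$, the following hold with probability at least $1-n^{-3}$ over the locations. We have $\hat f_j=\sum_iW_iY_{ij}$, with weight functions $W_i$ that depend only on the locations and satisfy:*

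1. *$W_i(x)=0$ if $|x-X_i|>3h$, and each ball of radius $3h$ centred in $\Omega$ contains at most $C\sigma^{-2}$ locations;*
2. *$|W_i|\le C\sigma^2$, and $W_i$ is $C\sigma^2/h$-Lipschitz on $\Omega$;*
3. *$\|\hat f_j-f_j-\xi_j\|_\infty\le Cr$, where $\xi_j=\sum_iW_i\zeta_{ij}$.*

*Given such locations, with probability at least $1-n^{-3}$, every $\hat f_j$ is $C/h$-Lipschitz and $\|\xi_j\|_\infty\le C\sigma\sqrt{\log n}$.*

**Upper Level Agent:** Any approximate minimizer of $\Psi(\hat F(\gamma))$ will do. The following search finds one in polynomial time.

*Algorithm Description:* Let $Q\ge1$ be a constant such that any $x,y\in\Omega$ are joined by a path of length at most $Q|x-y|$ (see Appendix A). Put $s=rh$ and $N=\lceil8Q\sqrt d/(\kappa s)\rceil$.

1. Take as vertices the start, the goal and a maximal $s^2$-separated subset of $\Omega$.
2. Join $x$ to $y$ whenever $|x-y|\le2s$, using the projection of the segment $[x,y]$ onto $\Omega$. Loops are allowed.
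3. Give this edge the vector with entries $|x-y|\hat f_j(x)$, clipped to $[0,4s]$ and rounded to multiples of $s^2$.
4. For $i=1,\dots,N$, store at each vertex all sums attained by walks of $i$ edges from the start, with one walk per sum.
5. Return the stored walk of $N$ edges to the goal whose sum minimizes $\Psi$.

**Lemma 2.** *Given the vertices and access to $\Pi$ and $\Psi$, the search takes time polynomial in $n$ and returns a path of length at most $C$. On the event of Lemma 1, this path minimizes $\Psi(\hat F)$ to within $Cbr$ for every $(a,b)$-regular $\Psi$.*

**Theoretical Results:** We measure the model error on a path against the amount by which that path could be improved.

**Definition 1 (Inefficiency).** For a path $\gamma$, let
$$e(\gamma)=\sup_{\gamma'}\min_j\big(F_j(\gamma)-F_j(\gamma')\big)\ge0,$$
where $\gamma'$ has the same endpoints as $\gamma$.

**Theorem 1 (Error on all paths).** *Fix $\theta\in(0,1)$. For $n\ge n_0$, with probability at least $1-n^{-2}$, every path $\gamma$ and every $j$ satisfy*
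$$|\hat F_j(\gamma)-F_j(\gamma)|\le Cr_n+\theta\,e(\gamma).$$

So a path can collect more than $O(r_n)$ of model error only by paying a larger true cost.

**Theorem 2 (Upper bound).** *Fix $a,b$. For $n\ge n_0$, with probability at least $1-n^{-2}$, the following holds for all starts, goals and $(a,b)$-regular objectives at once. Every path that minimizes $\Psi(\hat F)$ to within $\varepsilon$ has regret at most $2\varepsilon+Cr_n$. Also, $\inf\Psi(\hat F)$ is within $Cr_n$ of the true optimal value.*

By Lemma 2, our search therefore has expected regret $O(r_n)$. No method does better.

**Theorem 3 (Lower bounds).** *Let $\Omega=[-1,1]^d$, $m=1$ and $\Psi(p)=p$. Let the start and goal be $(\mp1,0,\dots,0)$, and let the noise be standard Gaussian. There is $L_0=L_0(\beta,d)$ such that, for $n\ge n_0$:*

1. *If $\beta<2$, every planner has expected regret at least $cr_n$ on some field.*
2. *If $\beta\ge2$, the same holds provided $L\ge L_0$ and $\kappa\le1/(2d+2)$.*
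3. *Under these conditions on $L$ and $\kappa$, for any $\beta>0$, every active planner has expected regret at least $cn^{-\beta/(2\beta+d-1)}$ on some field.*

The exponents have a simple origin. A valley of width $h$ can have depth $h^\beta$. Moving sideways by $h$ over a distance $\ell$ costs about $(h/\ell)^2$ per unit length. A valley is thus worth following if it changes course no more than once per distance $\ell\asymp h^{1-\beta/2}$. The data reveal each change only if $nh^{d-1}\ell\,h^{2\beta}\gtrsim1$, which gives the first rate. At $\beta=2$ the distance $\ell$ reaches the size of the domain, and the remaining difficulty is to find one valley among many.

For the upper bound, we average two nearly efficient paths. If their velocities differ much, the average is cheaper in every coordinate, which is impossible. Hence nearly efficient paths form a small set, on which chaining controls the noise.

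*Theoretical Results for Constraints:* Let $f_0\in\mathcal H(\beta,L)$, with values in $[\kappa,1]$, be the travel time per unit length, and put $F_0(\gamma)=\int_\gamma f_0\,ds$. Let $c_1,\dots,c_m\in\mathcal H(\beta,L)$, with values in $[0,1]$, be hazard rates. All these fields are measured as above.

Incidents of type $j$ have a known severity $q_j>0$ and occur along the path as independent Poisson processes with rate $c_j$. The random cost of a path is
$$\mathbf C_\gamma=\sum_jq_jN_j,\qquad N_j\sim\operatorname{Poisson}\Big(\int_\gamma c_j\,ds\Big).$$
With $\operatorname{CVaR}_\alpha(Y)=\inf_t\{t+\mathbb E(Y-t)_+/\alpha\}$ (Rockafellar and Uryasev 2000), define
$$\operatorname{OPT}(K)=\inf\{F_0(\gamma):\operatorname{CVaR}_\alpha(\mathbf C_\gamma)\le K\}.$$

**Definition 2 (Stable budget).** A budget $K$ is $\Lambda$-*stable* if, for all $K'\ge K-1/\Lambda$, the value $\operatorname{OPT}(K')$ is finite and
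$$|\operatorname{OPT}(K')-\operatorname{OPT}(K)|\le\Lambda|K'-K| .$$

This is a form of calmness (Burke 1991). The function $\operatorname{OPT}$ is nonnegative and nonincreasing, so it is differentiable almost everywhere where it is finite. Hence almost every budget above the least feasible one is $\Lambda$-stable for some $\Lambda$.

**Theorem 4 (CVaR constraints).**

1. *Fix $\Lambda>0$, $\alpha_0\in(0,1]$ and the severities. For $n\ge n_0$, with probability at least $1-n^{-2}$, the following holds for all starts, goals, $\alpha\in[\alpha_0,1]$ and $\Lambda$-stable budgets $K$ at once. The search, run with the objective in Appendix E, returns a path with*
$$\operatorname{CVaR}_\alpha(\mathbf C_{\hat\gamma})\le K,\qquad F_0(\hat\gamma)\le\operatorname{OPT}(K)+Cr_n .$$
2. *Take the domain, endpoints and noise of Theorem 3, with $f_0\equiv1$ and one hazard of severity $1$. For $n\ge n_0$ and every planner, there is a hazard field that admits a hazard-free path of length at most $3$, yet*
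$$\mathbb E\operatorname{CVaR}_\alpha(\mathbf C_{\hat\gamma})\ge cn^{-\beta/(2\beta+d)}\qquad\text{for every }\alpha .$$

The bound in part 2 is polynomially larger than $r_n$, so some stability assumption is needed.

## 3 Discussion

Local learning followed by global search is statistically optimal in this model, provided the lower level is tuned for planning. The model it produces can be reused when the start, goal, budget or risk level changes.

The results have limits. Motion and obstacles are known, costs do not depend on direction, and the tuning uses the parameters of the class. Our search keeps many labels per vertex and its running time has a large exponent. We make no claim about single-tree planners and report no experiments.

We settle the worst-case value of active retraining, up to a logarithm, only for $\beta\ge2$. For $\beta<2$ the active rate lies between $n^{-\beta/(2\beta+d-1)}$ and $r_n$, and we have not closed this gap.

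## Appendix

Throughout, $n$ is large, $\bar\beta=\min(\beta,2)$, and $\|\cdot\|$ is the norm of $L^2([0,1];\mathbb R^d)$.

### A. The Two Agents

We use two facts from Federer (1959, Theorem 4.8).

- On $\{x:\operatorname{dist}(x,\Omega)\le\rho\}$, with $\rho<\tau$, the projection $\Pi$ is $\tau/(\tau-\rho)$-Lipschitz.
- If $\operatorname{dist}(x,\Omega)<\tau$ and $y\in\Omega$, then $\langle x-\Pi x,\,y-\Pi x\rangle\le|y-\Pi x|^2|x-\Pi x|/(2\tau)$.

By the first fact, points of $\Omega$ at distance at most $\tau$ are joined by a path at most twice as long as their segment. Connectedness and compactness then give the constant $Q$.

Now let $x$ be the midpoint of $y_1,y_2\in\Omega$, with $|y_1-y_2|\le\tau$. Then $|y_i-\Pi x|\le|y_1-y_2|$. Averaging the second fact over $y_1,y_2$ gives
$$|x-\Pi x|\le|y_1-y_2|^2/(2\tau).\tag{2}$$

**Proof of Lemma 1.** Let $U(x)$ be the vector of monomials of degree at most $k$. Put $U_o(x)=U((x-o)/h)$ and
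$$G_o=\sigma^2\sum_{i:|X_i-o|\le h}U_o(X_i)U_o(X_i)^\top .$$
Consider polynomials of degree at most $k$ with unit coefficient vector. By compactness, the volume of the part of the unit ball where such a polynomial is below $t$ in absolute value tends to zero uniformly as $t\to0$. The volume assumption on $\Omega$ therefore gives $\mathbb EG_o\succeq cI$.

Since $nh^d$ is at least a positive power of $n$, Bernstein's inequality and a union bound apply. With probability at least $1-n^{-3}$, every $G_o\succeq cI/2$ and every $B(o,h)$ contains at most $C\sigma^{-2}$ locations. The weights are
$$W_i(x)=\sigma^2\sum_{o:|X_i-o|\le h}\chi_o(x)\,U_o(x)^\top G_o^{-1}U_o(X_i).$$
The balls $B(o,h)$ cover $\Omega$, and each ball of radius $O(h)$ contains $O(1)$ centres. This gives parts 1 and 2.

The weights reproduce polynomials of degree at most $k$, and $\sum_i|W_i(x)|\le C$. Taylor expansion at $x$ gives part 3.

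Finally, each coefficient of $p_{o,j}$ in the basis $U_o$ is a bounded term plus sub-Gaussian noise of scale $C\sigma$. A union bound gives the last two claims. ∎

On this event, (1) implies
$$\max_j\|\hat f_j-f_j\|_\infty\le Cr^{3/4}\sqrt{\log n}\to0.\tag{3}$$

**Proof of Lemma 2.** There are polynomially many vertices and $O(s^{-2m})$ possible sums. A returned walk has length $O(Ns)=O(1)$.

On the event of Lemma 1 we have $\kappa/2\le\hat f_j\le2$, so clipping has no effect. A projected segment has length between $|x-y|$ and $(1+Cs)|x-y|$, and $\hat f_j$ varies on it by $O(s/h)$. Thus the sum along any $N$-edge walk is within $O(Ns^2/h)=O(r)$ of its vector $\hat F$.

A path longer than $8Q\sqrt d/\kappa$ is dominated in every coordinate of $\hat F$ by a path of length at most $2Q\sqrt d$. So it suffices to compete with paths of length at most $Ns$. Cut such a path $\gamma$ into $N$ equal arcs and move each interior cut point to a nearest vertex. This gives a walk whose sum is at most $\hat F_j(\gamma)+O(r)$ in each coordinate. Regularity of $\Psi$ completes the proof. ∎

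### B. Nearly Efficient Paths Form a Small Set

Put $A=2Q/\kappa$ and $D=2A\sqrt d$. Call a path *taut* if each of its subarcs has length at most $A$ times the distance between the ends of that subarc. A taut path has length at most $D$. It spends length at most $2A\rho$ in any ball of radius $\rho$, as one sees from its first and last visits.

**Lemma 3.** *For every path $\gamma$ there is a taut path $\gamma^\circ$ with the same endpoints such that $e(\gamma^\circ)\le e(\gamma)$ and, for every continuous $g$,*
$$\Big|\int_\gamma g\,ds-\int_{\gamma^\circ}g\,ds\Big|\le\frac4\kappa\|g\|_\infty\,e(\gamma).$$

*Proof.* Let $S$ be the image of $\gamma$. Give weight $1$ to points of $S$ and weight $2/\kappa$ to all other points. This weight is lower semicontinuous, so by Arzelà–Ascoli some path $\gamma^\circ$ with the same endpoints minimizes weighted length. Comparing each subarc with a path of length at most $Q$ times its chord shows that $\gamma^\circ$ is taut. In particular, it is injective or constant.

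By the area formula, the arc-length measure of $\gamma^\circ$ restricted to $S$ is at most that of $\gamma$. So the measure of $\gamma^\circ$ arises from that of $\gamma$ by removing some mass $M_-$ on $S$ and adding some mass $M_+$ off $S$. Minimality gives $(2/\kappa)M_+\le M_-$. For every $j$,
$$F_j(\gamma)-F_j(\gamma^\circ)\ge\kappa M_--M_+\ge\kappa M_-/2 .$$
Hence $e(\gamma^\circ)\le e(\gamma)$ and $M_+\le M_-\le2e(\gamma)/\kappa$. ∎

For taut paths, the vector $(\gamma(0),\gamma(1),\lambda(\gamma),F(\gamma))$ lies in a bounded subset of $\mathbb R^{2d+1+m}$. Divide this set into $n^{O(1)}$ cubes of side $r$. For $E\ge r$, an *$E$-cell* is the set of taut paths with $e(\gamma)\le E$ whose vector lies in one given cube. Cells do not depend on the data.

**Lemma 4 (Reverse Poincaré inequality).** *There is a constant $\rho_0\in(0,1)$ with the following property. If $\gamma_1,\gamma_2$ lie in one $E$-cell and $u=\gamma_1-\gamma_2$ has $\|u\|\le\rho_0$, then*
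$$\|u'\|^2\le C\big(E+\|u\|^{\bar\beta}\big).$$

*Proof.* Since $u$ is $2D$-Lipschitz, a small enough $\rho_0$ ensures $\|u\|_\infty\le\tau/2$. Let $\lambda\le D$ be the larger of the two lengths. We may assume $\lambda>0$. Put $\mu=(\gamma_1+\gamma_2)/2$ and $\nu=\Pi\circ\mu$.

The parallelogram law gives $|\mu'|^2\le\lambda^2-|u'|^2/4$. By (2) and the Lipschitz bound for $\Pi$, almost everywhere
$$|\nu'|\le(1+C|u|^2)|\mu'|\le\lambda-\frac{|u'|^2}{8\lambda}+C|u|^2 .$$

The Hölder condition bounds second differences by $C|u|^{\bar\beta}$. By (2), the projection changes $f_j$ by at most $C|u|^{2\min(\beta,1)}\le C|u|^{\bar\beta}$. Therefore
$$f_j(\nu)\le\tfrac12\big(f_j(\gamma_1)+f_j(\gamma_2)\big)+C|u|^{\bar\beta}.$$

Within a cell, $\lambda\int_0^1f_j(\gamma_i)\,dt\le F_j(\gamma_1)+2r$ for $i=1,2$. Jensen's inequality gives $\int|u|^{\bar\beta}\le\|u\|^{\bar\beta}$. Combining these bounds with $\kappa\le f_j\le1$, we obtain for every $j$
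$$F_j(\nu)\le F_j(\gamma_1)+2r+C\|u\|^{\bar\beta}-\frac{\kappa}{8D}\|u'\|^2 .$$

The endpoints of $\nu$ are within $O(r)$ of those of $\gamma_1$, so they can be joined to them at cost $O(r)$. The resulting path cannot improve all costs of $\gamma_1$ by more than $E$. Since $r\le E$, the claim follows. ∎

**Lemma 5.** *Let $\mathcal N(\rho)$ be the least number of sets of $L^2$-diameter at most $\rho$ that cover a given $E$-cell. For $0<\rho\le h$,*
$$\log\mathcal N(\rho)\le C\big(\log(1/\rho)+\sqrt E/\rho\big).$$

*Proof.* All paths in the cell are $D$-Lipschitz, so $\mathcal N(\rho_0)\le C$.

Consider a subset of the cell with diameter at most $\rho\le\rho_0$, and subtract one of its members from all of them. By Lemma 4, the differences satisfy $\|u\|\le\rho$ and $\|u'\|\le R:=C(\sqrt E+\rho^{\bar\beta/2})$.

Average $u$ over each of $J=\lceil8R/\rho\rceil$ equal intervals. The Poincaré inequality bounds the error by $R/J\le\rho/8$. The averaged functions lie in a ball of radius $\rho$ in dimension $dJ$, which is covered by $17^{dJ}$ balls of radius $\rho/8$. Hence
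$$\log\mathcal N(\rho/2)\le\log\mathcal N(\rho)+C\big(1+\rho^{\bar\beta/2-1}+\sqrt E/\rho\big).$$

Sum this over dyadic scales. If $\bar\beta=2$, the middle terms contribute $O(\log(1/\rho))$. If $\beta<2$, they contribute $O(\rho^{\beta/2-1})$, and for $\rho\le h$ we have $\rho^{\beta/2}\le\sqrt r\le\sqrt E$. ∎

### C. Proofs of Theorems 1 and 2

We use Dudley's tail bound (Vershynin 2018, Theorem 8.1.6). Suppose a separable process $Z$ has sub-Gaussian increments with respect to a metric of diameter at most $\Delta$ and with covering numbers $\mathcal M(\cdot)$. Then, with probability at least $1-2e^{-t^2}$,
$$\sup_{x,y}|Z(x)-Z(y)|\le C\Big(\int_0^\Delta\sqrt{\log\mathcal M(\epsilon)}\,d\epsilon+t\Delta\Big).$$

**Proof of Theorem 1.** Condition on locations that satisfy Lemma 1. Fix $j$ and a nonempty $E$-cell, and let $\lambda_0$ be the infimum of the lengths in the cell. Define
$$Z(\gamma)=\lambda_0\int_0^1\xi_j(\gamma(t))\,dt .$$
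This process is continuous in $L^2$, and so separable.

*Increments.* Take $\gamma_1,\gamma_2$ in the cell and put $w(t)=\min(1,|\gamma_1(t)-\gamma_2(t)|/h)$. Let $I_i(t)$ indicate that $X_i$ is within $3h$ of $\gamma_1(t)$ or of $\gamma_2(t)$. By Lemma 1,
$$Z(\gamma_1)-Z(\gamma_2)=\sum_ia_i\zeta_{ij},\qquad|a_i|\le C\sigma^2\lambda_0\int_0^1wI_i\,dt .$$
Tautness gives $\lambda_0\int I_i\,dt\le Ch$, and Lemma 1 gives $\sum_iI_i(t)\le C\sigma^{-2}$. By Cauchy–Schwarz,
$$\sum_ia_i^2\le C\sigma^4h\,\lambda_0\int_0^1w^2\sum_iI_i\,dt\le C\sigma^2h\,\min\big(1,\|\gamma_1-\gamma_2\|/h\big)^2 .$$
So $Z$ has sub-Gaussian increments for the metric $C\sigma\sqrt h\,\min(1,\|\gamma_1-\gamma_2\|/h)$. The same computation with $w=1$ shows that each $Z(\gamma)$ is sub-Gaussian with scale $C\sigma\sqrt h$.

*Chaining.* Apply Dudley's bound with Lemma 5 and $t=C\sqrt{\log n}$. Outside an event whose probability is any prescribed inverse power of $n$,
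$$\begin{aligned}\sup_\gamma|Z(\gamma)|&\le\frac{C\sigma}{\sqrt h}\int_0^h\sqrt{\log(1/\rho)+\sqrt E/\rho}\;d\rho+C\sigma\sqrt{h\log n}\\&\le C\big(\sigma\sqrt{h\log n}+\sigma E^{1/4}\big)\\&\le C\big(r+r^{3/4}E^{1/4}\big).\end{aligned}$$
The last step uses (1). Take a union bound over $j$, over the cubes, and over the $O(\log n)$ values $E=2^ir\le2D$.

*Taut paths.* A taut path has $e(\gamma)\le D$, so it lies in one of these cells with $E\le2\max(r,e(\gamma))$. Also $|\int_\gamma\xi_j\,ds-Z(\gamma)|\le r\|\xi_j\|_\infty\le r$. Adding the bias from Lemma 1 gives
$$|\hat F_j(\gamma)-F_j(\gamma)|\le C\big(r+r^{3/4}e(\gamma)^{1/4}\big).$$

*All paths.* For an arbitrary path, apply this bound to $\gamma^\circ$ and use Lemma 3 with $g=\hat f_j-f_j$. By (3), the additional error is at most $\theta e(\gamma)/2$ for large $n$. Young's inequality gives $Cr^{3/4}e^{1/4}\le C_\theta r+\theta e/2$. The total failure probability is at most $3n^{-3}\le n^{-2}$. ∎

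**Proof of Theorem 2.** A regular $\Psi$ is $b$-Lipschitz in the maximum norm, and $\operatorname{Reg}(\gamma)\ge a\,e(\gamma)$. Theorem 1 with $\theta=a/(2b)$ gives, for every path of every task,
$$|\Psi(\hat F(\gamma))-\Psi(F(\gamma))|\le Cr+\tfrac12\operatorname{Reg}(\gamma).$$
Write $\Psi^*$ for the true optimal value. Paths with regret tending to zero show that $\inf\Psi(\hat F)\le\Psi^*+Cr$. On the other hand, every path satisfies
$$\Psi(\hat F(\gamma))\ge\Psi^*+\tfrac12\operatorname{Reg}(\gamma)-Cr .$$
Both claims follow. ∎

### D. Proof of Theorem 3

Write $x=(t,z)\in\mathbb R\times\mathbb R^{d-1}$. For the returned path $\hat\gamma$, let $p(t)$ be its first point with first coordinate $t$. By the area formula, every continuous $g\ge0$ satisfies
$$\int_{\hat\gamma}g\,ds\ge\int_{-1}^1g(p(t))\,dt.\tag{4}$$
Fix a smooth $\varphi:\mathbb R^{d-1}\to[0,1]$, supported in the open unit ball, with $\varphi(0)=1$. In this section $h$ is a small free parameter and $\delta=c_0h^\beta$, for a small constant $c_0$.

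**A winding valley.** Divide $[-1,1]$ into $T$ intervals $[t_i,t_i+\ell]$, where $\ell=2/T\ge h$. Let $\psi:\mathbb R\to[0,1]$ be smooth, supported in $(0,1)$ and equal to $1$ on $[1/3,2/3]$. Fix a unit vector $v\in\mathbb R^{d-1}$. For $\omega\in\{\pm1\}^T$, put
$$z_\omega(t)=h\sum_i\omega_i\,\psi\Big(\frac{t-t_i}\ell\Big)v,\qquad g_\omega(t,z)=\delta\Big(1-\varphi\Big(\frac{z-z_\omega(t)}h\Big)\Big).$$
Since $\ell\ge h$, the derivatives of $g_\omega$ of order $i$ are $O(\delta h^{-i})$. So $g_\omega\in\mathcal H(\beta,L)$ when $c_0$ is small. The curve $(t,z_\omega(t))$ joins the start to the goal, has length at most $2+Ch^2/\ell^2$, and $g_\omega$ vanishes on it.

**Lemma 6.** *Suppose the planner observes $g_\omega$ plus a known constant, with standard Gaussian noise. If $n\delta^2h^{d-1}\ell$ is at most a small constant, then $\mathbb E_\omega\int_{\hat\gamma}g_\omega\,ds\ge\delta/6$ for some $\omega$.*

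*Proof.* Let $\omega,\omega'$ differ only in coordinate $i$. Their fields differ by at most $\delta$, on a set of volume $O(h^{d-1}\ell)$. The Kullback–Leibler divergence between the data laws is therefore $O(n\delta^2h^{d-1}\ell)$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For $t$ in the middle third of interval $i$, the two bumps are centred at $\pm hv$ and have disjoint supports. There $g_\omega+g_{\omega'}\ge\delta$, so
$$\mathbb E_\omega g_\omega(p(t))+\mathbb E_{\omega'}g_{\omega'}(p(t))\ge\delta/2 .$$
Average over $\omega$ and integrate over the middle thirds, whose total length is $2/3$. Then apply (4). ∎

**Part 1.** Take $f=\kappa+g_\omega$. Every path from the start to the goal has length at least $2$. Under the condition of Lemma 6, the expected regret is thus at least $\delta/6-Ch^2/\ell^2$ for some $\omega$.

Choose $T$ so that $\ell$ is within a factor two of $C_1h^{1-\beta/2}$. This is possible for small $h$ because $\beta<2$. For a large constant $C_1$, the regret is at least $\delta/12$. The condition of Lemma 6 becomes $nh^{d+3\beta/2}\le c$. Taking $h$ to be a small multiple of $n^{-2/(3\beta+2d)}$ gives $\delta\asymp r_n$.

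**Parts 2 and 3.** We hide one valley among many optimal routes. Let
$$f_*(x)=\frac1{2+2|x|^2},$$
which is Maxwell's fish-eye. By stereographic projection, $f_*\,|dx|$ is the metric of a sphere of radius $1/4$, on which the start and goal are antipodal. So every path between them costs at least $\pi/4$ under $f_*$. The connecting segment and all connecting circular arcs attain this value.

On the open unit ball, define $\Theta(t,z)=2z/(1-t^2-|z|^2)$. Its level set $\Theta=y$ is one of these routes, namely
$$z=\frac{(1-t^2)\,y}{1+\sqrt{1+|y|^2(1-t^2)}}.\tag{5}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, nonzero and supported in $(-1/2,1/2)$. Choose $M\asymp h^{-(d-1)}$ points $y_i$ with $|y_i|\le1/2$ and mutual distances at least $2h$. Inside the unit ball, set
$$b_i(x)=\chi(t)\,\varphi\big((\Theta(x)-y_i)/h\big),$$
and set $b_i=0$ outside it. By (5), the support of $b_i$ has volume $O(h^{d-1})$ and lies in $\{1-|x|^2\ge1/2\}$. Hence $b_i$ is smooth, with derivatives of order $l$ bounded by $Ch^{-l}$. The supports are disjoint.

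Define
$$f^{(0)}=f_*+\delta\chi(t),\qquad f^{(i)}=f^{(0)}-\delta b_i\quad(1\le i\le M).$$
These fields are admissible when $L\ge L_0$, $\kappa\le1/(2d+2)$ and $c_0$ is small. Let $P_i$ be the law of the data under $f^{(i)}$.

For $i\ge1$ we have $f^{(i)}\ge f_*$, with equality on the route $\Theta=y_i$. So the optimal cost is $\pi/4$. By (4), the regret under $f^{(i)}$ is at least
$$\delta\,\|\chi\|_1(1-w_i),\qquad w_i=\frac1{\|\chi\|_1}\int_{-1}^1b_i(p(t))\,dt .$$
Since $\sum_iw_i\le1$, we may view $w_i$ as the probability that a randomized test guesses $i$. It suffices to show that $\frac1M\sum_i\mathbb E_iw_i\le\frac12$.

*Random locations.* Here $\mathrm{KL}(P_i\|P_0)\le Cn\delta^2h^{d-1}$. Fano's inequality gives
$$\frac1M\sum_i\mathbb E_iw_i\le\frac{Cn\delta^2h^{d-1}+\log2}{\log M}.$$
This is at most $1/2$ when $h$ is a small multiple of $(\log n/n)^{1/(2\beta+d-1)}$, which proves part 2.

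*Active sampling.* The chain rule and the disjointness of the supports give
$$\sum_i\mathrm{KL}(P_0\|P_i)=\frac{\delta^2}2\,\mathbb E_0\sum_{l=1}^n\sum_ib_i(X_l)^2\le\frac{n\delta^2}2 .$$
By Pinsker's and Jensen's inequalities,
$$\frac1M\sum_i\mathbb E_iw_i\le\frac1M+\sqrt{\frac{n\delta^2}{4M}} .$$
This is at most $1/2$ when $h$ is a small multiple of $n^{-1/(2\beta+d-1)}$, which proves part 3. ∎

### E. Proof of Theorem 4

**Part 1.** For $H\in\mathbb R^m$, let $R_\alpha(H)$ be the CVaR of $\sum_jq_jN_j$, where the $N_j$ are independent Poisson variables with means $(H_j)_+$. CVaR is monotone and subadditive, and $\operatorname{CVaR}_\alpha(Y)\le\mathbb EY/\alpha$ for $Y\ge0$. Adding independent Poisson variables shows that, for $v\ge0$,
$$0\le R_\alpha(H+v)-R_\alpha(H)\le\frac1\alpha\sum_jq_jv_j.\tag{6}$$

Put $q=\sum_jq_j$ and $\eta=\min\{1,\alpha_0/(4\Lambda q)\}$. Consider the $m+1$ fields
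$$g_0=f_0,\qquad g_j=(c_j+\eta f_0)/2\quad(1\le j\le m).$$
They lie in $\mathcal H(\beta,L)$ and take values in $[\eta\kappa/2,1]$. The same combinations of the readings measure them, with noise that satisfies our assumption. For $\Delta>0$, define
$$\Psi(G)=G_0+2\Lambda\Big(R_\alpha\big((2G_j-\eta G_0)_{j=1}^m\big)-K+\Delta\Big)_+ .$$

By (6), raising $G_0$ by $v_0$ raises $\Psi$ by between $v_0/2$ and $v_0$. Raising the other coordinates by $v_j$ raises it by between $0$ and $(4\Lambda q/\alpha_0)\max_jv_j$. Thus $\Psi$ is $(\tfrac12,\,1+4\Lambda q/\alpha_0)$-regular, whatever $K$, $\Delta$ and $\alpha\ge\alpha_0$ are.

By Theorem 2 and Lemma 2, with probability at least $1-n^{-2}$, the search has regret at most $C_2r$ on all these tasks. Choose $\Delta=C_2r/\Lambda$, which is at most $1/\Lambda$ for large $n$. Write $\hat K=\operatorname{CVaR}_\alpha(\mathbf C_{\hat\gamma})$. Comparing with paths that are feasible for the budget $K-\Delta$, and using stability,
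$$F_0(\hat\gamma)+2\Lambda(\hat K-K+\Delta)_+\le\operatorname{OPT}(K-\Delta)+C_2r\le\operatorname{OPT}(K)+2\Lambda\Delta.\tag{7}$$
This gives $F_0(\hat\gamma)\le\operatorname{OPT}(K)+2C_2r$.

Suppose $\hat K>K$. Stability gives
$$F_0(\hat\gamma)\ge\operatorname{OPT}(\hat K)\ge\operatorname{OPT}(K)-\Lambda(\hat K-K).$$
The left side of (7) is then at least $\operatorname{OPT}(K)+\Lambda(\hat K-K)+2\Lambda\Delta$, a contradiction. So the path is feasible.

**Part 2.** Use the winding valley $g_\omega$ of Appendix D as the hazard field. Take $\ell$ within a factor two of a large constant multiple of $h$, so that the hazard-free curve has length at most $3$. The condition of Lemma 6 holds when $h$ is a small multiple of $n^{-1/(2\beta+d)}$. Since CVaR is at least the mean, for some $\omega$ and every $\alpha$,
$$\mathbb E_\omega\operatorname{CVaR}_\alpha(\mathbf C_{\hat\gamma})\ge\mathbb E_\omega\int_{\hat\gamma}g_\omega\,ds\ge\delta/6\ge cn^{-\beta/(2\beta+d)}.$$
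∎
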